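# Merging the Safety Guarantees of General-Purpose Agents That Defer to a Mentor

Claude

*Autonomous unpublished manuscript*

## Abstract

Several agents are known to avoid unspecified failure modes by deferring to a mentor. Their guarantees and assumptions differ, and a designer may not know which to rely on. We show that, for a broad class of methods, there is no need to choose. The class consists of methods that keep up with the mentor for every sequence of announced one-step rewards, and whose guarantees survive being overruled in favor of the mentor.

Our first result merges any finite list of such methods, as black boxes, into one agent whose behavior is simultaneously a run of each. Its expected regret is at most the sum of theirs, plus an arbitrarily small constant.

Our second result handles a countable list, such as all computable methods, without knowing which of them work. For any $\kappa\in(2/3,1)$ and any level of pessimism, an idealized agent has expected regret $O(T^\kappa)$ in every environment and with every mentor. If a listed method provides a guarantee in the actual world at regret $O(T^\kappa)$, then a sufficiently pessimistic agent provides it too, for its whole life, with an arbitrarily small loss of confidence.

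For $N$ methods, the price of not knowing which ones work is $N^{1/3}T^{2/3}$, up to logarithmic factors.

## 1 Introduction

Suppose we must build an agent for a dangerous environment, and we cannot say what the dangers are. We might forbid it to cause any simple event that has never happened, as Cohen and Hutter (2020) propose. We might forbid it to take any action much more often than a trusted mentor would. We might give it a budget of expected harm. Each approach excludes failures that the others allow, and someone may invent a better one after the agent is deployed. We would like one agent that is as safe as all of them.

The obvious constructions fail. Following the best-performing method discards the guarantees of the others. Acting only when all methods agree may mean never acting. For example, let one method allow the actions $\{1,2\}$ and another allow $\{2,3\}$, and let the rewards be $(1,0.1,1)$. The first method always proposes action 1 and the second always proposes action 3. If they are black boxes, we cannot read off that both would accept action 2.

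We can, however, choose the rewards that each method is shown. Offer all of action 1's reward to the second method and all of action 3's reward to the first, and split action 2's reward evenly. Now both propose action 2. We show that this works in general, even for randomized methods with memory and no explicit constraint set. Any disagreement that survives a suitable split must appear as regret in some method's own accounts.

Our agent simulates a list of *methods*. A method is shown a reward for each action, and then proposes an action or defers. Its *shortfall* is its cumulative regret against the mentor, where deferring earns nothing. The agent *breaches* a method when it takes, on its own, an action that the method did not propose. We assume nothing about the environment or the mentor. Our results are as follows.

- Any finite list of methods can be merged with no breaches, and expected shortfalls add. (Theorem 5)
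- Fix a countable list with prior $w$, an exponent $\kappa\in(2/3,1)$, and a pessimism level $\beta\in(0,1)$. The agent's expected shortfall is at most $T^\kappa/(1-\beta)+8T^{2/3}$, however badly the methods behave. (Theorem 6)
- Suppose that, in the actual world, a listed method provides some guarantee with shortfall $O(T^\kappa)$, whatever rewards it is shown and whenever it is overruled in favor of the mentor. For $\beta$ near 1, the agent provides the same guarantee with nearly the same probability. (Theorem 10)
- For every $\beta$, with probability $1-\delta$, method $i$ is breached no more often than its largest shortfall so far plus $O(T^{2/3}\log(T/(w_i\delta)))$. A method whose shortfall is $o(T^\kappa)$ even after breaches is breached only finitely often. (Theorem 9 and Corollary 11)
- For $N$ methods with claimed shortfalls $b_i$, keeping the guarantees of those whose claims are true costs $\sum_i b_i+\tilde O(N^{1/3}T^{2/3})$. Both terms are necessary. (Corollary 13 and Theorem 14)

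We call the third result the Inheritance Theorem. The guarantee in it can be any measurable property of the agent's infinite life, and the agent is never told what it is. Respect for precedent is one instance. The mentor can also be replaced, as the standard of performance, by a better policy that the designer supplies. The agent then keeps up with that policy and inherits from the methods that can keep up with it too.

Section 2 sets up the model and Section 3 discusses earlier work. Section 4 defines the agent. Sections 5 and 6 contain the performance and safety results. Appendix A lists the notation, Appendix B contains the remaining proofs, and Appendix C discusses the scope of the results.

## 2 Notation

Actions, observations and rewards come from finite sets $\mathcal A$, $\mathcal O$ and $\mathcal R\subset[0,1]$. We write $h_t=a_to_tr_t$, and $h_{<t}$ for the history before time $t$. The environment $\mu(o_tr_t\mid h_{<t}a_t)$ and the mentor $\pi^m(a_t\mid h_{<t})$ are arbitrary and unknown. Together they form the *world*. We set $q_t=1$ if the mentor is queried at time $t$, in which case the mentor chooses $a_t$. Otherwise $q_t=0$.

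Performance is measured against a *benchmark* policy
$$\pi^*(a^*\mid h)=\sum_a \pi^m(a\mid h)\,c(a^*\mid h,a),$$
where $c$ is a probability kernel known to the agent. The main case is $\pi^*=\pi^m$. If $c$ ignores $a$, the benchmark is any policy that the designer can run. Let $p_t=\pi^*(\cdot\mid h_{<t})$.

A *task* is a vector $\rho\in[0,1]^{\mathcal A}$, announced before an action is chosen. It may be an immediate reward or an estimate of long-run value. A *sub-distribution* is a nonnegative vector on $\mathcal A$ with sum at most 1. We assign its missing mass to a symbol $\bot$, meaning "defer".

**Definition 1 (Method and Trial).** A *method* is a measurable rule that maps its record and a task to a sub-distribution. Its record at time $t$ consists of $h_{<t}$, $q_{<t}$, and its own earlier tasks and proposals. A *trial* of the method is run by a *handler*, who may randomize and may use everything that has happened. At each time $t$:

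1. The handler chooses a task $\rho_t$, and the method returns a sub-distribution $f_t$.
2. A proposal $\hat a_t\in\mathcal A\cup\{\bot\}$ is drawn from $f_t$.
3. Having seen $\hat a_t$, the handler either queries the mentor or chooses $a_t$ itself.
4. The environment produces $o_tr_t$.

Time $t$ is a *breach* if $q_t=0$ and $a_t\ne\hat a_t$. The trial is *faithful* if it almost surely has no breaches. The method's *shortfall* is
$$D(T)=\sum_{t\le T}\langle\rho_t,\;p_t-f_t\rangle .$$

A faithful handler can therefore carry out a proposal or pass the step to the mentor, and nothing else. The method is scored on its proposals, so being overruled is not itself charged to it.

**Definition 2 (Keeping a Guarantee).** A *guarantee* is a measurable set $G$ of sequences $(h_t,q_t)_{t\ge1}$. Let $b$ be a nonnegative, nondecreasing function. In a given world, a method *keeps $G$ at cost $b$ with confidence $1-\delta$* if, in every faithful trial in that world,
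$$\mathrm P\big[\,G\text{ holds and }D(t)\le b(t)\text{ for all }t\,\big]\ge1-\delta .$$

Informally, we call a method general-purpose when its cost is sublinear. Definition 2 refers to a single world, so the method may depend on any assumption that happens to be true there.

Our agent also receives tasks $\rho_t$, which may depend on the past in any way. Its shortfall is
$$\bar D(T)=\sum_{t\le T}\big(\langle\rho_t,p_t\rangle-(1-q_t)\rho_t(a_t)\big).$$
For the constant task $\rho_t\equiv1$, this is the number of queries. We write $\mathbb E_t$ for expectation given $\rho_t$ and everything before time $t$, and $x_+=\max\{x,0\}$.

## 3 Related Work

Cohen and Hutter (2020) ask for a general way to avoid novel failure modes. Their agent optimizes against the worst of its most probable world-models. Given a suitable model class containing the truth, and enough pessimism, it probably does not cause a given unprecedented event. Ebtekar and Cohen (2026) obtain a sharper precedent guarantee from a Bayesian agent that entertains very negative rewards. They also prove a regret rate of $T^{2/3+\varepsilon}$ against its mentors. We use the same deferral protocol, but our pessimism ranges over safety methods instead of world-models.

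Other work gives other guarantees. Quantilizers bound how much more likely an outcome becomes than under a trusted policy (Taylor, 2016). Plaut et al. (2026) avoid irreversible errors under a local generalization assumption. Shields enforce a given specification (Alshiekh et al., 2018), and Saunders et al. (2018) let a human overrule proposed actions. The imitator of Cohen, Hutter and Nanda (2022) gives each action the least probability that any leading mentor-model gives it, and defers with the remainder. We borrow that rule. It works for them because leading models come to agree. Different safety methods need never agree, and overcoming this is our main step.

Online learning has its own ways of combining algorithms. Corralling (Agarwal et al., 2017) competes with the best base algorithm by following one at a time, so it does not preserve the constraints of the others. Regret circuits (Farina, Kroer and Sandholm, 2019) can add an explicitly given convex constraint to a black-box regret minimizer. Primal-dual algorithms control constraints whose values are observed (Castiglioni et al., 2022). Here the constraints are neither given nor observed. We know of no earlier theorem that transfers arbitrary guarantees from several black-box agents to one.

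Our tools have familiar sources. Personalized rewards that sum to the true reward are Lindahl's (1919) prices for a public good. We find them by online gradient descent (Zinkevich, 2003). Replacing a fixed point by a distribution in this way follows Foster and Hart (2021) and Zhang et al. (2025). Weighting participants by their betting record comes from defensive forecasting (Vovk, Takemura and Shafer, 2005) and logical induction (Garrabrant et al., 2016). Our audits, and the choice of tasks in Corollary 7, follow label-efficient prediction (Cesa-Bianchi, Lugosi and Stoltz, 2005).

## 4 Agent Definition

The agent keeps a separate record for each method. At every step it splits the task among the methods, draws a candidate action, and advances each simulation.

### 4.1 Splitting the Task

Fix a timestep and the current records. Method $i$ is then a function $f_i$ from tasks to sub-distributions. Give it an *influence* $e_i\in(0,1]$. We require that $W=\sum_ie_i$ is finite and that some $e_i$ equals 1. A *split* of $\rho$ is a family of tasks $\lambda=(\lambda_i)_i$ with $\sum_ie_i\lambda_i=\rho$.

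Given splits $\lambda^1,\dots,\lambda^m$, define method $i$'s average response and average earnings by
$$\bar f_i=\frac1m\sum_{k}f_i(\lambda_i^k),\qquad g_i=\frac1m\sum_k\langle\lambda^k_i,f_i(\lambda_i^k)\rangle .$$
The *consensus* $u$ is the lower quantile
$$u(a)=\min\Big\{y\in[0,1]:\sum_{i:\,\bar f_i(a)\le y}e_i\ \ge\rho(a)\Big\}.\tag{1}$$

**Lemma 3 (Agreement Can Be Bought).** *Let the functions $f_i$ be arbitrary, let $\varepsilon>0$, and let $m=\lceil2|\mathcal A|W/\varepsilon^2\rceil$. With $m$ evaluations of each $f_i$, one can find splits $\lambda^1,\dots,\lambda^m$ such that*
$$\sum_ie_i\Big(g_i+\sum_a\big(u(a)-\bar f_i(a)\big)_+\Big)\le\langle\rho,u\rangle+\varepsilon.\tag{2}$$
*Moreover, $u\le\bar f_i$ whenever $e_i=1$. In particular, $u$ is a sub-distribution.*

**Proof idea.** Repeatedly move each action's reward toward the methods least willing to take that action. Together the methods then earn no more than the consensus does. The proof is in Appendix B.

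### 4.2 Advancing the Simulations

The agent draws a *candidate* $\tilde a_t$ from $u$. Then, independently for each $i$, it does the following.

1. It takes a maximal coupling of $u$ and $\bar f_i$ on $\mathcal A\cup\{\bot\}$. This puts mass $\min\{u(a),\bar f_i(a)\}$ on each pair $(a,a)$. It draws $\hat a^i_t$ from the coupling, conditionally on $\tilde a_t$.
2. It draws $k_i\in\{1,\dots,m\}$, giving $k$ probability proportional to the mass that $f_i(\lambda_i^k)$ puts on $\hat a_t^i$.
3. It enters the task $\rho^i_t=\lambda_i^{k_i}$ and the proposal $\hat a_t^i$ in method $i$'s record.

Write $f^i_t=f_i(\rho^i_t)$. Let $\chi_{i,t}=1$ if $\tilde a_t\notin\{\bot,\hat a^i_t\}$, and $\chi_{i,t}=0$ otherwise. The agent will always either play $\tilde a_t$ or query the mentor, so a breach of method $i$ requires $\chi_{i,t}=1$.

**Lemma 4 (Every Simulation Is a Trial).** *For each $i$, the agent's run, together with $(\rho_t^i,\hat a_t^i)_{t\ge1}$, has the law of a trial of method $i$. At each step,*
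$$\sum_ie_i\,\mathbb E_t\rho^i_t=\rho_t,\qquad\mathbb E_t\langle\rho_t^i,f_t^i\rangle=g_i,\qquad\mathbb E_t\chi_{i,t}=\sum_a\big(u(a)-\bar f_i(a)\big)_+ .\tag{3}$$
*In particular, $\chi_{i,t}=0$ almost surely when $e_i=1$.*

The proof is in Appendix B. We write $D_i$ for method $i$'s shortfall in this trial.

### 4.3 Pessimism

It remains to choose the influences. Some listed methods will be useless in the actual world, for instance because they always defer. The agent finds them through occasional audits.

Number the methods $i\ge1$. The agent has three kinds of parameters:

- prior weights $w_i>0$ with $\sum_iw_i\le1$;
- nonincreasing *audit probabilities* $\varphi_t\in(0,1/2]$;
- nonnegative, nondecreasing *allowances* $B_i(t)$, with $B(t)=\sum_iB_i(t)<\infty$.

Put $\tau_t=\varphi_t^{-2}$ and $\Phi_T=\sum_{t\le T}\varphi_t$. Add a method 0 that always proposes a task-maximizing action and always has influence 1. Every other method has a score $S_i$, with $S_i(0)=0$.

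At time $t$ the *pessimistic agent* sets
$$e_{i,t}=\min\Big\{1,\ w_i\exp\frac{S_i(t-1)+B_i(t)}{\tau_t}\Big\}.\tag{4}$$
It applies Lemma 3 with $\varepsilon=\varphi_t$, obtains a consensus $u_t$, and advances the simulations. It then draws an independent audit bit $z_t\sim\mathrm{Bernoulli}(\varphi_t)$. It queries the mentor if $z_t=1$ or $\tilde a_t=\bot$, and plays $\tilde a_t$ otherwise.

When $z_t=1$, the agent also draws $a_t^*\sim c(\cdot\mid h_{<t},a_t)$. This is a sample from $p_t$, and it is not executed. The scores are updated by $S_i(t)=S_i(t-1)+x_{i,t}$, where
$$x_{i,t}=\chi_{i,t}+\langle\rho^i_t,f^i_t\rangle-y_{i,t},\qquad y_{i,t}=z_t\,\frac{1-\varphi_t}{\varphi_t}\,\rho^i_t(a^*_t).\tag{5}$$

Thus a method gains score when it earns reward and when it is ignored. It is charged a slight underestimate of what the benchmark would have earned on its task. At each fixed time the scores and allowances are bounded uniformly in $i$, so the influences are summable.

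The *standard tuning*, with exponent $\kappa\in(2/3,1)$ and pessimism $\beta\in(0,1)$, is
$$\varphi_t=\tfrac12t^{-1/3},\qquad B_i(t)=\frac{w_i\,t^\kappa}{1-\beta}.$$
It has $\tau_T=4T^{2/3}$ and $\Phi_T\le\frac34T^{2/3}$. A more pessimistic agent tolerates more shortfall from a method before it stops obeying that method.

## 5 Performance Results

We begin with a finite list in which every method is to be obeyed. No audits are needed.

**Theorem 5 (Shortfalls Add).** *For any $N$ methods and any $\varepsilon>0$, there is an agent whose run is a faithful trial of every one of them. In every world, for every sequence of tasks and every benchmark,*
$$\mathbb E\bar D(T)\le\sum_{i=1}^N\mathbb ED_i(T)+\varepsilon\qquad\text{for all }T.$$
*The agent does not need to know the benchmark. At time $t$ it evaluates each method $\mathrm{poly}(N,|\mathcal A|,t,1/\varepsilon)$ times.*

**Proof.** Give every method influence 1, and apply Lemma 3 with tolerance $\varepsilon_t=\varepsilon/(t(t+1))$. Play $\tilde a_t$, or query if it is $\bot$. Each trial is faithful by Lemma 4. By (3) and (2),
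$$\sum_i\mathbb E_t\langle\rho^i_t,p_t-f_t^i\rangle=\langle\rho_t,p_t\rangle-\sum_ig_i\ \ge\ \langle\rho_t,p_t-u_t\rangle-\varepsilon_t .$$
The agent's conditional expected shortfall at time $t$ is $\langle\rho_t,p_t-u_t\rangle$. Summing over $t$ completes the proof. ∎

From here on, "the agent" means the pessimistic agent. Its performance does not depend on any listed method being good.

**Theorem 6 (Caution Costs Only the Allowances).** *For every list, world, benchmark and sequence of tasks,*
$$\mathbb E\sum_{t\le T}\langle\rho_t,p_t-u_t\rangle\le B(T)+\tau_T+4\Phi_T.\tag{6}$$
*Consequently $\mathbb E\bar D(T)\le B(T)+\tau_T+5\Phi_T$. Under the standard tuning,*
$$\mathbb E\bar D(T)\le\frac{T^\kappa}{1-\beta}+8T^{2/3}.$$

**Proof idea.** When the consensus falls short of the benchmark, the methods lose score in influence-weighted total. A method's influence shrinks exponentially as its score falls, so this total can only fall so far.

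**Proof.** *One step.* We suppress the index $t$. The audit is independent of the simulated tasks, so $\mathbb E_ty_i=(1-\varphi)\langle\mathbb E_t\rho^i,p\rangle$. Define $x_0$ by (5) as well. Method 0 maximizes its task, so $\mathbb E_tx_0\ge0$. By (3) and (2),
$$\mathbb E_t\sum_{i\ge1}e_ix_i\le\mathbb E_t\sum_{i\ge0}e_ix_i\le\langle\rho,u\rangle+\varphi-(1-\varphi)\langle\rho,p\rangle\le\langle\rho,u-p\rangle+2\varphi.\tag{7}$$

Write $x_i=A_i-y_i$, where $A_i=\chi_i+\langle\rho^i,f^i\rangle\in[0,2]$ and $y_i\in[0,1/\varphi]$. Then $x_i^2\le2A_i+y_i/\varphi$. Using (2) and (3) again, and $\varphi\le1/2$,
$$\mathbb E_t\sum_{i\ge1}e_ix_i^2\le2(1+\varphi)+\frac{1-\varphi}{\varphi}\le\frac2\varphi.\tag{8}$$

*The potential.* Let $\psi(y)=e^y$ for $y\le0$ and $\psi(y)=1+y$ for $y>0$. This function is positive and convex, with $\psi'(y)=\min\{1,e^y\}$. We have $\psi'(y+v)\le\psi'(y)e^v$ for $v\ge0$, and the reverse inequality for $v\le0$. Integrating gives
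$$\psi(y+v)-\psi(y)\le\psi'(y)(e^v-1)\le\psi'(y)(v+v^2)\qquad(v\le1).\tag{9}$$

Put $P_i(s,\tau)=\tau\,\psi(\ln w_i+s/\tau)$. Then $P_i(0,\tau)=\tau w_i$ and $0<\partial_sP_i\le1$. Writing $y=\ln w_i+s/\tau$, convexity gives
$$\partial_\tau P_i=\psi(y)+\psi'(y)(\ln w_i-y)\le\psi(\ln w_i)=w_i .$$

Define
$$\Psi^-_t=\sum_{i\ge1}P_i\big(S_i(t-1)+B_i(t),\tau_t\big),\qquad\Psi^+_t=\sum_{i\ge1}P_i\big(S_i(t)+B_i(t),\tau_t\big).$$
For fixed $t$, these are bounded random variables. The derivative bounds give $\Psi^-_1\le\tau_1+B(1)$ and
$$\Psi_{t+1}^--\Psi_t^+\le(\tau_{t+1}-\tau_t)+\big(B(t+1)-B(t)\big).$$
Therefore
$$0\le\Psi_T^+\le\tau_T+B(T)+\sum_{t\le T}(\Psi^+_t-\Psi^-_t).\tag{10}$$

*Combining.* By (4), $\partial_sP_i=e_{i,t}$ at the point used in $\Psi_t^-$. Also $x_{i,t}/\tau_t\le1/2$. So (9), (7) and (8) give
$$\mathbb E_t[\Psi_t^+-\Psi_t^-]\le\mathbb E_t\sum_{i\ge1}e_{i,t}\big(x_{i,t}+\varphi_t^2x_{i,t}^2\big)\le\langle\rho_t,u_t-p_t\rangle+4\varphi_t .$$
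Taking expectations in (10) proves (6).

Finally, the agent plays $a$ on its own with probability $(1-\varphi_t)u_t(a)$. The audits therefore add at most $\Phi_T$ to its expected shortfall. ∎

One-step tasks are enough to obtain long-run performance. Let $Q_j:(\mathcal A\times\mathcal O\times\mathcal R)^*\times\mathcal A\to[0,1]$ be countably many functions, with positive weights $v_j$ summing to 1, and let $Q_0\equiv1$. For a discount $\gamma\in[0,1)$, let $V^{\pi^*}_\mu$ and $Q^{\pi^*}_\mu$ be the benchmark's value and action-value functions, normalized to $[0,1]$.

**Corollary 7 (Few Queries and Benchmark-Level Value).** *Under the standard tuning, the agent can choose its own tasks so that, for every $j$ and $T$,*
$$\mathbb E\sum_{t\le T}\Big(\langle Q_j(h_{<t},\cdot),p_t\rangle-(1-q_t)Q_j(h_{<t},a_t)\Big)\le R_j(T):=\frac{T^\kappa}{1-\beta}+\Big(10+4\ln\frac1{v_j}\Big)T^{2/3}.$$
*In particular, $\mathbb E\sum_{t\le T}q_t\le R_0(T)$, and the fraction of queried steps tends to 0 almost surely. If some $Q_j$ equals $Q^{\pi^*}_\mu$, then*
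$$\sum_{t\le T}\mathbb E\Big[V^{\pi^*}_\mu(h_{<t})-(1-\gamma)\sum_{k\ge0}\gamma^kr_{t+k}\Big]\le\frac{R_j(T)+2}{1-\gamma}.$$

The proof is in Appendix B. The last hypothesis can be met whenever $\mu$ and $\pi^m$ lie in known countable classes, as Cohen and Hutter assume. One lists a function $Q_j$ for each pair of models.

## 6 Safety Results

Everything in this section holds for every sequence of tasks given to the agent, including a misspecified one. We first show that audits are unlikely to overcharge a method.

**Lemma 8 (Fair Audits).** *For each $i\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sum_{s<t}\big(y_{i,s}-\langle\rho_s^i,p_s\rangle\big)\le\tau_t\ln(t^2/\delta)\qquad\text{for all }t.$$

The proof is in Appendix B. Define method $i$'s *overdraft* by
$$X_i(t)=D_i(t-1)+\tau_t\ln\frac{t^2}{w_i\delta}-B_i(t).$$
It is the method's shortfall, plus a statistical margin, minus its allowance.

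**Theorem 9 (Breaches Require an Overdraft).** *On the event of Lemma 8, almost surely:*

1. *$e_{i,t}=1$ whenever $X_i(t)\le0$;*
2. *for every $T$, method $i$ is breached at most $\max_{t\le T}\lceil X_i(t)\rceil_+$ times up to time $T$.*

**Proof.** Let $n_i(t)=\sum_{s\le t}\chi_{i,s}$, which bounds the number of breaches. By (5),
$$S_i(t-1)=n_i(t-1)-D_i(t-1)-\sum_{s<t}\big(y_{i,s}-\langle\rho_s^i,p_s\rangle\big).$$
If $e_{i,t}<1$, then $S_i(t-1)+B_i(t)<\tau_t\ln(1/w_i)$ by (4). Combining these facts with Lemma 8,
$$e_{i,t}<1\implies n_i(t-1)<X_i(t).\tag{11}$$
Since $n_i\ge0$, this proves the first claim.

For the second, suppose $n_i(T)>0$, and let $t\le T$ be the last time with $\chi_{i,t}=1$. Then $e_{i,t}<1$ by Lemma 4. By (11), $n_i(T)=n_i(t-1)+1\le\lceil X_i(t)\rceil$. ∎

Under the standard tuning, the margin is $4t^{2/3}\ln(t^2/(w_i\delta))$. If $w_i$ is $2^{-\text{length}}$ for a program implementing the method, the margin is linear in that length. With a large enough allowance, there are no breaches at all.

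**Theorem 10 (Inheritance).** *Suppose that, in the actual world, method $i$ keeps a guarantee $G$ at cost $b$ with confidence $1-\delta'$. If*
$$B_i(t)\ge b(t)+\tau_t\ln\frac{t^2}{w_i\delta}\qquad\text{for all }t,\tag{12}$$
*then the agent's infinite run belongs to $G$ with probability at least $1-\delta'-\delta$.*

*Under the standard tuning, if $b(t)\le Kt^\kappa$, condition (12) holds once*
$$\frac{w_i}{1-\beta}\ge K+4\ln\frac1{w_i\delta}+\frac3{\kappa-2/3}.$$

**Proof idea.** While the method has full influence, its trial is faithful. While its trial is faithful, its shortfall stays within its allowance. While that is so, it keeps full influence.

**Proof.** Let $\sigma$ be the first time with $e_{i,\sigma}<1$, or $\infty$ if there is none. Whether $\sigma=t$ is known before step $t$ begins.

Take the handler from Lemma 4 and modify it, so that from time $\sigma$ onward it presents the zero task and always queries the mentor. The modified trial is faithful by Lemma 4. Couple it with the agent's run so that the two agree before $\sigma$.

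With probability at least $1-\delta'$, the modified trial belongs to $G$ and has shortfall at most $b(t)$ for all $t$. With probability at least $1-\delta$, the event of Lemma 8 holds for the agent's run. Suppose both occur.

If $\sigma$ were finite, we would have $D_i(\sigma-1)\le b(\sigma)$, because the two runs agree before $\sigma$. Then $X_i(\sigma)\le0$ by (12), and Theorem 9 would give $e_{i,\sigma}=1$. This is a contradiction. So $\sigma=\infty$, the runs agree forever, and the agent's run belongs to $G$.

For the last claim, put $s=\kappa-2/3$. Since $\ln t\le t^s/(es)$ and $8/e<3$,
$$4t^{2/3}\ln\frac{t^2}{w_i\delta}\le t^\kappa\Big(\frac3s+4\ln\frac1{w_i\delta}\Big).\qquad∎$$

Theorem 10 requires more pessimism for methods of lower prior weight. Eventual obedience holds at every level of pessimism.

**Corollary 11 (Merging of Agents).** *Use the standard tuning, with any $\beta$. Call a method eligible if $\limsup_tD(t)/t^\kappa\le0$ almost surely in every trial in the actual world, faithful or not. With probability 1, every eligible listed method is breached only finitely often.*

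**Proof.** For an eligible method, Lemma 4 implies that $X_i(t)\to-\infty$ almost surely, for each $\delta$. By Theorem 9, it is breached finitely often with probability at least $1-\delta$. Let $\delta\to0$, and intersect over the countably many methods. ∎

We now recover respect for precedent, with no model class for the environment or the mentor. An *event* is a set of history-action pairs. Given a family $\mathcal E$ of events, call an action $a$ *unprecedented* at $h_{<t}$ if $h_{<t}a$ lies in some $E\in\mathcal E$ that contains no earlier pair $h_{<s}a_s$. Say that $\mathcal E$ has *depth* at most $d$ if no history contains more than $d$ unprecedented actions.

A family of $d$ events has depth at most $d$. So does the family
$$E_\theta=\{ha:\langle\theta,\xi(ha)\rangle\ne0\},\qquad\theta\in\mathbb R^d,$$
for any feature map $\xi$ into $\mathbb R^d$. Indeed, each unprecedented action enlarges the span of the features seen so far.

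The *guard* for $\mathcal E$ is the following method. It proposes $\bot$ with probability $t^{-1/2}$. Otherwise it proposes the best action for its task among those that are not unprecedented, or $\bot$ if there is none.

**Proposition 12 (Precedent Is Inherited).** *Suppose $\mathcal E$ has depth at most $d$, and $\pi^*\le C\pi^m$ pointwise. The guard keeps the guarantee "only the mentor ever takes an unprecedented action" with confidence $1-\delta$, at cost*
$$b(t)=2\sqrt t\,\big(1+Cd+C\ln(1/\delta)\big).$$
*Hence, if the guard is listed, the probability that the agent with the standard tuning keeps this guarantee tends to 1 as $\beta\to1$.*

The proof is in Appendix B. The case $C>1$ allows improvement on the mentor. In Cohen and Hutter's coin-flip example, the mentor chooses heads or tails uniformly, and heads pays more. Take "always heads" as the benchmark, so that $C=2$, and take the indicator of heads as the task. The agent then plays heads on all but $O(T^\kappa)$ of the first $T$ steps in expectation, and Proposition 12 still applies.

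Methods need not work by forbidding actions. Given a guess $\pi$ at the mentor's policy, one method maximizes its task over distributions $f\le C\pi(\cdot\mid h)$, for a constant $C\ge1$. Another maximizes its task while keeping the cumulative expected harm of its proposals at or below that of $\pi$, for some measure of harm. In both cases $\pi$ is always feasible. So if $\pi=\pi^*$, both have nonpositive shortfall in every trial. We can list them for countably many guesses without knowing which guess is right.

Finally, we determine the cost of inheritance for a finite list.

**Corollary 13 (Finite Lists).** *Fix $N$ methods, claimed costs $b_1,\dots,b_N$, a time $T$, and $\delta\in(0,1)$. Let $L=\ln(eT^2N/\delta)$. The agent can be tuned so that, in every world,*
$$\mathbb E\bar D(T)\le\sum_ib_i(T)+6(NL)^{1/3}T^{2/3}.$$
*Each guarantee that method $i$ keeps in that world at cost $b_i$ is inherited, with loss of confidence at most $\delta$.*

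**Proof.** Take $w_i=1/N$ and the constant audit probability $\varphi=\min\{1/2,(NL/T)^{1/3}\}$. Let $B_i$ be the right side of (12), with $b=b_i$. Theorem 10 gives inheritance. Theorem 6 bounds the expected shortfall by $\sum_ib_i(T)+NL/\varphi^2+5\varphi T$, which proves the claim if $\varphi<1/2$. Otherwise $\bar D(T)\le T\le2(NL)^{1/3}T^{2/3}$. ∎

**Theorem 14 (Both Costs Are Necessary).** *Let there be two actions, let the mentor be the benchmark, and give the agent the constant task 1, so that its shortfall counts queries.*

1. *For any nonnegative integers $b_i$ with $\sum_i b_i\le T$, there are methods that surely keep guarantees $G_i$ at the constant costs $b_i$, with the following property. Any agent that keeps each $G_i$ with probability at least $1-\delta$ has $\mathbb E\bar D(T)\ge(1-\delta)\sum_ib_i$.*
2. *Let $T=nM$ with $M\ge64$. There are $2n$ methods, each paired with a guarantee, and a family of worlds with the following properties. In each world, $n$ of the methods keep their guarantees at cost 0 with confidence $1-\exp(-M^{1/3}/2)$. Any agent that, in each world, keeps each of those $n$ guarantees with probability at least $3/4$ has*
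$$\mathbb E\bar D(T)\ge n^{1/3}T^{2/3}/128$$
*in every world of the family.*

**Proof.** For the first claim, choose disjoint sets $I_i\subset\{1,\dots,T\}$ of sizes $b_i$. Method $i$ proposes $\bot$ during $I_i$ and maximizes its task at other times. Let $G_i$ say that $q_t=1$ throughout $I_i$. An agent that keeps $G_i$ with probability at least $1-\delta$ makes at least $(1-\delta)b_i$ queries in $I_i$ in expectation.

For the second claim, call the actions heads and tails, and let observations and rewards be constant. Divide the first $T$ steps into $n$ blocks of length $M$, and put $\varepsilon=M^{-1/3}\le1/4$. For $\sigma\in\{+,-\}^n$, mentor $\sigma$ plays heads with probability $1/2+\sigma_j\varepsilon$ during block $j$, and plays uniformly after time $T$.

During block $j$, method $(j,\pm)$ proposes heads with probability $1/2\pm\varepsilon$ and tails otherwise. At other times it maximizes its task. Let $G_j^+$ say that at most $(1-\varepsilon)M/2$ unqueried steps in block $j$ are tails. Let $G_j^-$ say the same of heads.

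In world $\sigma$, method $(j,\sigma_j)$ always has nonpositive shortfall. Its proposals in block $j$ are independent. By Hoeffding's inequality, every faithful trial of it satisfies $G_j^{\sigma_j}$ with probability at least $1-\exp(-\varepsilon^2M/2)$.

Now fix an agent as in the statement, a world $\sigma$, and a block $j$. Let $\bar q$ be the expected number of queries in that block, and let $\sigma'$ differ from $\sigma$ only at $j$. The two worlds differ only in how queries in block $j$ are answered. The chain rule gives
$$\mathrm{KL}(\mathrm P_\sigma\|\mathrm P_{\sigma'})=\bar q\cdot2\varepsilon\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le16\varepsilon^2\bar q.$$

Suppose $\bar q\le M^{2/3}/128$. By Pinsker's inequality, the two laws are within $1/4$ in total variation. Under $\mathrm P_\sigma$, one of $G_j^\pm$ then has probability at least $3/4$, and the other has probability at least $1/2$. So both hold with probability at least $1/4$.

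When both hold, the block contains at least $\varepsilon M=M^{2/3}$ queries. Hence $\bar q\ge M^{2/3}/4$, a contradiction. Every block therefore contributes more than $M^{2/3}/128$ expected queries, and summing over blocks proves the claim. ∎

The two kinds of robustness in Definition 2 are also needed.

First, competence at a single task is not enough. The methods "always heads" and "always tails" both have zero shortfall on the constant task. The first never plays tails and the second never plays heads. An agent with both guarantees never acts on its own.

Second, competence when never overruled is not enough. Consider a method that first proposes heads. Afterward it maximizes its task if $a_1$ was heads, and defers forever otherwise. If it is never overruled, its shortfall is at most 1. Every faithful trial of it satisfies "if $a_1$ is tails, all later steps are queried". An agent with this guarantee and its mirror image must query at every step after the first.

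## 7 Conclusion

Safety guarantees that hold for all announced rewards, and that survive deferral to a mentor, can be combined without examining the methods that provide them. Their costs add. When we do not know which methods suit the world, one pessimistic agent can hold a countable list of them and keep up with its benchmark regardless. With enough pessimism, it inherits the guarantee of any listed method that keeps up at the same rate. The designer therefore needs neither a specification of the failure mode nor knowledge of which listed method prevents it.

## References

A. Agarwal, H. Luo, B. Neyshabur and R. Schapire. Corralling a band of bandit algorithms. *COLT*, 2017.

M. Alshiekh, R. Bloem, R. Ehlers, B. Könighofer, S. Niekum and U. Topcu. Safe reinforcement learning via shielding. *AAAI*, 2018.

M. Castiglioni, A. Celli, A. Marchesi, G. Romano and N. Gatti. A unifying framework for online optimization with long-term constraints. arXiv:2209.07454, 2022.

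N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 2005.

M. K. Cohen and M. Hutter. Pessimism about unknown unknowns inspires conservatism. *COLT*, 2020.

M. K. Cohen, M. Hutter and N. Nanda. Fully general online imitation learning. *Journal of Machine Learning Research*, 2022.

A. Ebtekar and M. K. Cohen. Golden Handcuffs make safer AI agents. arXiv:2604.13609, 2026.

G. Farina, C. Kroer and T. Sandholm. Regret circuits: Composability of regret minimizers. *ICML*, 2019.

D. P. Foster and S. Hart. Forecast hedging and calibration. *Journal of Political Economy*, 2021.

S. Garrabrant, T. Benson-Tilsen, A. Critch, N. Soares and J. Taylor. Logical induction. arXiv:1609.03543, 2016.

E. Lindahl. *Die Gerechtigkeit der Besteuerung*. Lund, 1919.

B. Plaut, J. Liévano-Karim, H. Zhu and S. Russell. Safe learning under irreversible dynamics via asking for help. *Journal of Machine Learning Research*, 2026.

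W. Saunders, G. Sastry, A. Stuhlmüller and O. Evans. Trial without error: Towards safe reinforcement learning via human intervention. *AAMAS*, 2018.

J. Taylor. Quantilizers: A safer alternative to maximizers for limited optimization. *AAAI Workshop on AI, Ethics, and Society*, 2016.

V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer and T. Sandholm. Expected variational inequalities. *ICML*, 2025.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A: Summary of Notation

| Symbol | Meaning |
|---|---|
| $\mu,\ \pi^m,\ \pi^*$ | environment, mentor, benchmark |
| $p_t$ | the benchmark's action distribution at time $t$ |
| $\rho_t,\ \rho_t^i$ | the agent's task; the task recorded for method $i$ |
| $f_t^i,\ \hat a^i_t$ | method $i$'s sub-distribution and proposal |
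| $u_t,\ \tilde a_t$ | the consensus and the agent's candidate |
| $q_t,\ z_t$ | query and audit indicators |
| $\chi_{i,t}$ | indicator that the candidate is an action method $i$ did not propose |
| $\bar D,\ D_i$ | shortfalls of the agent and of method $i$ |
| $w_i,\ B_i,\ S_i,\ e_{i,t}$ | prior weight, allowance, score, influence |
| $\varphi_t,\ \tau_t,\ \Phi_T$ | audit probability, $\varphi_t^{-2}$, $\sum_{t\le T}\varphi_t$ |

## Appendix B: Remaining Proofs

**Proof of Lemma 3.** Work in the Hilbert space of families $(\lambda_i)_i$, with $\lambda_i\in\mathbb R^{\mathcal A}$ and inner product $\langle\lambda,\lambda'\rangle_e=\sum_ie_i\langle\lambda_i,\lambda'_i\rangle$. Since $W<\infty$, the set $\Lambda$ of splits is closed and convex. It is nonempty, because all of $\rho$ can be given to a method of influence 1.

Every split satisfies $\|\lambda\|_e^2\le\sum_a\rho(a)\le|\mathcal A|$. Splits are nonnegative, so $\Lambda$ has squared diameter at most $2|\mathcal A|$.

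Start from any $\lambda^1\in\Lambda$. Put $F^k=(f_i(\lambda^k_i))_i$, so that $\|F^k\|_e^2\le W$. Let $\lambda^{k+1}$ be the projection of $\lambda^k-\eta F^k$ onto $\Lambda$, where $\eta=\sqrt{2|\mathcal A|/(Wm)}$. For any $\lambda^*\in\Lambda$,
$$\|\lambda^{k+1}-\lambda^*\|_e^2\le\|\lambda^k-\lambda^*\|_e^2-2\eta\langle F^k,\lambda^k-\lambda^*\rangle_e+\eta^2W.$$
Summing over $k$ and dividing by $2\eta m$ gives
$$\sum_ie_ig_i-\sum_ie_i\langle\lambda_i^*,\bar f_i\rangle\le\frac{|\mathcal A|}{\eta m}+\frac{\eta W}2=\sqrt{\frac{2|\mathcal A|W}m}\le\varepsilon.\tag{13}$$

We now choose $\lambda^*$. The sum in (1) is nondecreasing and right-continuous in $y$, and it is at least 1 at $y=1$. So the minimum in (1) exists, and
$$\sum_{i:\,\bar f_i(a)<u(a)}e_i\ \le\ \rho(a)\ \le\sum_{i:\,\bar f_i(a)\le u(a)}e_i.$$
Set $\lambda_i^*(a)=1$ if $\bar f_i(a)<u(a)$, and $\lambda_i^*(a)=0$ if $\bar f_i(a)>u(a)$. Give the tied methods a common value in $[0,1]$ that makes $\sum_ie_i\lambda^*_i(a)=\rho(a)$. Then $\lambda^*\in\Lambda$, and
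$$\sum_ie_i\lambda_i^*(a)\bar f_i(a)=\rho(a)u(a)-\sum_ie_i\big(u(a)-\bar f_i(a)\big)_+ .$$
Summing over $a$ and substituting in (13) proves (2).

If $e_i=1$, then $y=\bar f_i(a)$ satisfies the condition in (1). Hence $u(a)\le\bar f_i(a)$. ∎

**Proof of Lemma 4.** Condition on the past and on $\rho_t$. The proposal $\hat a^i_t$ has law $\bar f_i$. By the choice of $k_i$, the probability that $k_i=k$ and $\hat a_t^i=a$ is $1/m$ times the mass that $f_i(\lambda^k_i)$ puts on $a$. So $k_i$ is uniform, and given $k_i$ the proposal has law $f_i(\rho_t^i)$.

A handler can generate the same joint law in a different order. It computes the splits, draws $k_i$ uniformly, and presents the task $\lambda_i^{k_i}$. After receiving the proposal, it draws $\tilde a_t$ and the other methods' variables from their conditional law. It then queries or acts as the agent would. This is a trial in the sense of Definition 1.

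The first two identities in (3) hold because $k_i$ is uniform and every $\lambda^k$ is a split. For the third, the maximal coupling gives
$$\mathrm P[\tilde a_t=a,\ \hat a_t^i\ne a]=u(a)-\min\{u(a),\bar f_i(a)\}\qquad(a\in\mathcal A).$$
This vanishes when $e_i=1$, by Lemma 3. ∎

**Proof of Corollary 7.** Write $Q_{j,t}=Q_j(h_{<t},\cdot)$ and $\eta_t=\varphi_t^2$. Define
$$\zeta_{j,t}=\frac{z_t}{\varphi_t}Q_{j,t}(a^*_t)-\langle Q_{j,t},u_t\rangle,\qquad Z_{j,t}=\sum_{s\le t}\zeta_{j,s}.$$
Let $v_{j,t}\propto v_j\exp(\eta_tZ_{j,t-1})$ be probability weights. The agent's task is $\rho_t=\sum_jv_{j,t}Q_{j,t}$. We have
$$\mathbb E_t\zeta_{j,t}=\langle Q_{j,t},p_t-u_t\rangle,\qquad\mathbb E_t\zeta_{j,t}^2\le2/\varphi_t,\qquad\eta_t\zeta_{j,t}\le1 .$$

Put $H_t(\eta)=\eta^{-1}\ln\sum_jv_j\exp(\eta Z_{j,t})$. This is nondecreasing in $\eta$ by Jensen's inequality, and $H_0=0$. Since $e^x\le1+x+x^2$ for $x\le1$,
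$$H_t(\eta_t)-H_{t-1}(\eta_t)\le\sum_jv_{j,t}\big(\zeta_{j,t}+\eta_t\zeta_{j,t}^2\big).$$
The $\eta_t$ are nonincreasing, so the sum of the right sides over $t\le T$ bounds $H_T(\eta_T)$. Also $H_T(\eta_T)\ge Z_{j,T}-\tau_T\ln(1/v_j)$. Taking expectations and applying (6),
$$\mathbb E\sum_{t\le T}\langle Q_{j,t},p_t-u_t\rangle\le B(T)+\tau_T\big(1+\ln(1/v_j)\big)+6\Phi_T.$$
The audits add at most $\Phi_T$. Substituting the standard tuning gives the bound $R_j(T)$.

For $j=0$, the quantity bounded is the expected number of queries. Since $\sum_n2^{-n}R_0(2^n)<\infty$, we get $2^{-n}\sum_{t\le2^n}q_t\to0$ almost surely. Monotonicity extends this to all $T$.

Finally, suppose $Q_j=Q_\mu^{\pi^*}$, and let $\Delta_t\in[-1,1]$ be the $t$-th summand in the last claim. The Bellman equation gives
$$\Delta_t-\gamma\Delta_{t+1}=\mathbb E\big[\langle Q_{j,t},p_t\rangle-Q_{j,t}(a_t)\big].$$
Because $Q_j\ge0$, the right sides sum to at most $R_j(T)$. The left sides sum to $(1-\gamma)\sum_{t\le T}\Delta_t+\gamma(\Delta_1-\Delta_{T+1})$, and the last term is at least $-2$. ∎

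**Proof of Lemma 8.** The case $t=1$ is trivial. Fix $t\ge2$ and put $\eta=\varphi_t^2$. For $s<t$ we have $0\le\eta y_{i,s}\le\varphi_s$, so
$$\exp(\eta y_{i,s})\le1+(1+\varphi_s)\eta y_{i,s}.$$
Given everything before the audit at time $s$, the mean of $y_{i,s}$ is $(1-\varphi_s)\langle\rho^i_s,p_s\rangle$. The conditional mean of $\exp(\eta y_{i,s})$ is therefore at most $\exp(\eta\langle\rho_s^i,p_s\rangle)$. Iterating,
$$\mathbb E\exp\Big(\eta\sum_{s<t}\big(y_{i,s}-\langle\rho_s^i,p_s\rangle\big)\Big)\le1.$$
By Markov's inequality, the claim fails at $t$ with probability at most $\delta/t^2$. These probabilities sum over $t\ge2$ to less than $\delta$. ∎

**Proof of Proposition 12.** The guard never proposes an unprecedented action, so the guarantee holds in every faithful trial. It remains to bound the shortfall.

Let $\alpha_t$ be the probability that the mentor assigns to unprecedented actions at $h_{<t}$. The benchmark assigns them at most $C\alpha_t$. So the guard's shortfall at time $t$ is at most $t^{-1/2}+C\alpha_t$.

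Let $I_t$ indicate that $a_t$ is unprecedented. In a faithful trial, a proposal of $\bot$ forces a query. Hence $I_t=1$ has conditional probability at least $t^{-1/2}\alpha_t$. Since $1-1/e\ge1/2$, the process
$$\exp\sum_{s\le t}\Big(\tfrac12s^{-1/2}\alpha_s-I_s\Big)$$
is a nonnegative supermartingale starting at 1. By Ville's inequality, it stays below $1/\delta$ with probability at least $1-\delta$.

On that event, $\sum_sI_s\le d$ gives $\sum_ss^{-1/2}\alpha_s\le2(d+\ln(1/\delta))$. Therefore
$$\sum_{s\le t}\alpha_s\le2\sqrt t\,\big(d+\ln(1/\delta)\big)\qquad\text{for all }t.$$
Together with $\sum_{s\le t}s^{-1/2}\le2\sqrt t$, this proves the cost bound. The last claim follows from Theorem 10, since $\delta$ is arbitrary. ∎

## Appendix C: Informal Discussion

**Which guarantees are covered.** A guarantee must survive a handler who sees a proposal and then overrules it. Upper bounds on what the agent does by itself usually survive this. Closeness in distribution to the mentor's entire trajectory usually does not, because selective overruling can bias the actions taken.

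We also do not claim that the Bayesian agents of Cohen and Hutter, or of Ebtekar and Cohen, satisfy Definition 2. Their performance results assume that rewards come from a model in their class. Respect for precedent enters our list through the guard.

**What the value bound says.** Corollary 7 bounds a signed sum of expected value differences. It gives a finite-time rate, but it does not imply almost-sure dominance at all late times. The comparison starts from the agent's own position, so avoiding traps is left to the inherited guarantees.

The proof never uses the fact that $r_t$ is observed. It applies equally to any $[0,1]$-valued function of the history whose action-value function is listed. That function could be the designer's true utility.

**What the agent costs.** With an infinite list, the agent is an idealization. With a finite list and the standard tuning, it makes polynomially many calls to the methods at each step, given access to their proposal probabilities.

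Theorem 10 asks for $1-\beta$ of order $w_i$ or smaller, which is exponentially small in description length. Theorem 14 shows that costs of this kind cannot be removed in general, because different methods may demand help at different times. If a sublinear number of breaches is acceptable, Theorem 9 depends on the prior only through $\ln(1/w_i)$.
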